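# Bayesian Estimation of Cut-Points in Functional Data Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the cut-points in the ordered multinomial probit model with a functional covariate and a finite random series prior. The first cut-point is customarily fixed at zero. We show that this can destroy root-$n$ inference on the others even when zero is the true value. If the first cut-point is left free, the gaps between the cut-points satisfy an efficient Bernstein–von Mises theorem, without undersmoothing, for Gaussian curves and for curves with independent scores. If it is fixed, the posterior has a bias governed by the mean curve. We compute this bias, find the exact contraction rate under polynomial decay, and show that root-$n$ contraction fails for a generic coefficient function. We also show that the nonparametric rate obtained for the cut-points by Li and Ghosal is sharp up to a logarithmic factor.

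## 1. Introduction

Curves are often classified into ordered categories by comparing a linear functional of the curve with a set of cut-points. Müller and Stadtmüller (2005) and Shang and Cheng (2015) developed frequentist inference for generalized functional linear models. Cai and Hall (2006) showed that a linear functional of the slope in functional linear regression is root-$n$ estimable when its weight function is smooth enough. Shen and Ghosal (2015) obtained adaptive contraction rates for finite random series priors. Li and Ghosal (2018) applied these priors to multiclass functional data. In the ordered probit model they set the first cut-point to zero, as in Albert and Chib (1993). Their Theorem 2 gives the remaining cut-points the rate $n^{-\alpha/(2\alpha+1)}$, up to a logarithm, where $\alpha$ is the smoothness of the coefficient function.

General semiparametric Bernstein–von Mises theorems were given by Castillo (2012), Bickel and Kleijn (2012) and Castillo and Rousseau (2015). Rivoirard and Rousseau (2012) showed in density estimation that a prior on the number of terms leads to a mixture of normal laws whose centers may be biased. Remedies for posterior bias include a reparametrization of the partially linear model (Walker, 2023) and a correction of the posterior draws (Yiu et al., 2023). Serra (2026) proved a Bernstein–von Mises theorem under an adaptive series prior for the frequency of a periodic signal. To our knowledge, no limit law or lower bound is available for the posterior of the cut-points in the functional model.

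In this paper, we ask whether fixing the first cut-point is harmless. We assume that its true value is zero, and compare the prior that uses this information with the prior that ignores it. The second is efficient for the gaps between the cut-points (Theorem 1). The first can be worse by a power of $n$ on the same data. For Gaussian curves and B-splines, under a mild condition on the mean, it is not root-$n$ consistent for a generic coefficient function (Theorem 2). For independent scores we identify its bias (Theorem 3). When the standardized coefficients of the mean behave like $j^{-\kappa}$, the bias dominates exactly for $0\le\kappa\le1$, and we obtain matching upper and lower rates (Theorem 4). The exponent of Li and Ghosal is attained under their own assumptions (Theorem 5).

The reason is that the least favorable direction for the gaps is a constant plus a functional as smooth as the true one. An adaptive prior automatically approximates the second part well enough. A free first cut-point supplies the constant. Without it, the constant has to be built from the mean curve, using only as many terms as the posterior selects for classification.

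Section 2 describes the model and Section 3 the priors. Section 4 contains general results on the posterior. Sections 5 and 6 treat the free and the fixed first cut-point. Section 7 gives three applications.

## 2. Model

### 2.1 Ordered Multinomial Probit Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in L_2[0,1]$ and $Y\in\{1,\dots,K\}$, $K\ge3$. We have $Y=k$ when $\langle\beta,X\rangle+\varepsilon$ falls in the $k$th of the intervals formed by $\gamma_1<\dots<\gamma_{K-1}$. Here $\langle\beta,X\rangle=\int\beta(t)X(t)\,dt$, and $\varepsilon\sim N(0,1)$ is independent of $X$.

Put $\delta_k=\gamma_k-\gamma_1$ and $f=\langle\beta,X\rangle-\gamma_1$. Then $P(Y=k\mid X)=\pi_k(\delta,f)$, where

$$\pi_1(\delta,u)+\dots+\pi_k(\delta,u)=\Phi(\delta_k-u),\qquad k=1,\dots,K-1.\tag{2.1}$$

The parameter of interest is $\delta=(\delta_2,\dots,\delta_{K-1})^T\in\mathbb R^q$, $q=K-2$. It is identified whether or not $\gamma_1$ is fixed. We write $\eta=(\delta,f)$ and mark true values by the subscript $0$. **The true first cut-point is zero throughout**, so $f_0=\langle\beta_0,X\rangle$.

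### 2.2 Functional Covariate

Let $\mu$ and $\mathcal C$ be the mean and covariance operator of $X$. We consider two designs.

**(G)** $X$ is Gaussian.

**(I)** $X=\sum_j\sqrt{\lambda_j}\,(m_j+\xi_j)\psi_j$, where $(\psi_j)$ is an orthonormal basis and $\sum_j\lambda_j(1+m_j^2)<\infty$. The scores $\xi_j$ are independent and uniformly sub-Gaussian, with mean 0 and variance 1. Indices with $\lambda_j=0$ are left out of all sums involving $m_j$ or $\xi_j$.

We use $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|$ for the Euclidean, $L_2[0,1]$ and $L_2(P)$ norms, and $\|\cdot\|_n$ for the empirical version of the last. Let $\mathcal L$ be the $L_2(P)$-closure of $\{\langle\beta,X\rangle:\beta\in L_2[0,1]\}$, and let $\mathcal A=\mathbb R+\mathcal L$. The two spaces coincide exactly when $\mu$ is outside the Cameron–Martin space, the range of $\mathcal C^{1/2}$. Under (I) this means $\sum m_j^2=\infty$.

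In both designs there is $c>0$ such that

$$E\exp(c\zeta^2)\le2\qquad\text{for all }\zeta\in\mathcal A\text{ with }\|\zeta\|\le1.\tag{2.2}$$

In particular, the $L_r(P)$ norms, $2\le r<\infty$, are equivalent on $\mathcal A$.

### 2.3 Scores and Information

The function $\ell(y;\delta,u)=\log\pi_y(\delta,u)$ is concave in $(\delta,u)$ (Pratt, 1981). For $\delta$ near $\delta_0$, its partial derivatives of order $r=1,2,3$ satisfy

$$|\partial^r\ell(y;\delta,u)|\lesssim(1+|u|)^r.\tag{2.3}$$

Indeed, $\pi_y$ is the integral of the normal density $\phi$ over an interval whose length is bounded below. If $z$ is a finite endpoint, integration over an adjacent piece of length $c/(1+|z|)$ gives $\pi_y\gtrsim\phi(z)/(1+|z|)$. Hence $|\partial^r\pi_y|\lesssim(1+|u|)^r\pi_y$, and (2.3) follows.

Let $\dot\ell_\delta$ and $\dot\ell_u$ be the derivatives at $(Y;\delta_0,f_0)$. Then $\dot\ell_u=E(\varepsilon\mid X,Y)=e_Y(f_0)$, where $e_1(u)<\dots<e_K(u)$ are truncated normal means. Define

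$$w_k(u)=\phi(\delta_{0k}-u)\{e_{k+1}(u)-e_k(u)\},\qquad w=\sum_{k=1}^{K-1}w_k,\qquad h=(w_2,\dots,w_{K-1})^T/w.$$

The entries of $h$ lie in $(0,1)$. When no argument is shown, $w$ and $h$ are evaluated at $f_0$. Summing over the categories gives

$$E(\dot\ell_u^2\mid X)=w,\qquad E(\dot\ell_\delta\dot\ell_u\mid X)=-wh.\tag{2.4}$$

For $g=(d,\zeta)\in\mathbb R^q\times\mathcal A$, put $\|g\|^2=|d|^2+\|\zeta\|^2$ and

$$\dot\ell[g]=d^T\dot\ell_\delta+\zeta\dot\ell_u,\qquad\langle g,g'\rangle_I=E(\dot\ell[g]\dot\ell[g']),\qquad W_n(g)=n^{-1/2}\sum_i\dot\ell[g](X_i,Y_i).$$

We have

$$\|g\|_I\asymp\|g\|.\tag{2.5}$$

The upper bound follows from (2.2) and (2.3). For the lower bound, the map (2.1) has a nonsingular derivative, so the conditional information matrix is uniformly positive definite on $\{|f_0|\le T\}$. For large $T$, the complement contributes at most $C\|g\|^2P(|f_0|>T)^{1/2}\le\|g\|^2/2$ to $\|g\|^2$.

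For a closed subspace $\mathcal V\subset\mathcal A$, let $h_{\mathcal V}$ be the coordinatewise projection of $h$ on $\mathcal V$ for the inner product $E(w\zeta\zeta')$. Define

$$\tilde\ell_{\mathcal V}=\dot\ell_\delta+h_{\mathcal V}\dot\ell_u,\quad I_{\mathcal V}=\operatorname{Var}\tilde\ell_{\mathcal V},\quad\Delta_{\mathcal V}=n^{-1/2}\sum_i\tilde\ell_{\mathcal V}(X_i,Y_i),\quad\hat\delta_{\mathcal V}=\delta_0+n^{-1/2}I_{\mathcal V}^{-1}\Delta_{\mathcal V}.$$

When $f$ varies in the directions $\mathcal V$, the efficient score is $\tilde\ell_{\mathcal V}$ and the efficient centering is $\hat\delta_{\mathcal V}$ (van der Vaart, 1998, Section 25.4). By (2.5), $\|h_{\mathcal V}\|$ and the eigenvalues of $I_{\mathcal V}^{\pm1}$ are bounded uniformly in $\mathcal V$. By (2.4),

$$E\big(\tilde\ell_{\mathcal V}\,\dot\ell[(d,\zeta)]\big)=I_{\mathcal V}d-E\{w(h-h_{\mathcal V})\zeta\}.\tag{2.6}$$

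We use the subscript $+$ for $\mathcal V=\mathcal A$, and $\infty$ for $\mathcal V=\mathcal L$.

## 3. Finite Random Series Prior

Let $\beta=\sum_{j\le J}\theta_j\psi_j$, and let $\mathcal S_J$ be the span of $\psi_1,\dots,\psi_J$. Under (I) we use the basis of the design. Under (G) the basis may depend on $J$, and we only require that, for some $K_0\ge0$,

$$J^{-K_0}|\theta|\lesssim\|\theta^T\psi\|_2\lesssim J^{K_0}|\theta|,\qquad\operatorname{dist}(\chi,\mathcal S_J)\to0\ \text{ for every }\chi\in L_2[0,1].\tag{3.1}$$

Orthonormal bases and B-splines with equally spaced knots satisfy (3.1). Put $Z_j=\langle\psi_j,X\rangle$.

Under the **fixed prior**, $\gamma_1=0$, and $f$ ranges over $\mathcal V_J=\operatorname{span}(Z_1,\dots,Z_J)$. In this case $\delta$ is the vector of unknown cut-points. Under the **free prior**, $-\gamma_1$ is one more coordinate of $\theta$, and $f$ ranges over $\mathcal V_{J+}=\mathbb R+\mathcal V_J$. We use the subscripts $J$ and $J+$ for these subspaces. The following conditions are assumed.

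**(A1)** $\exp\{-c_1j\log(j+1)\}\lesssim\Pi(J=j)\lesssim\exp(-c_2j)$ for some $c_1,c_2>0$.

**(A2)** Given $J$, the coordinates of $\theta$ are independent standard normal. Independently, $\delta$ has a density that is positive and continuous at $\delta_0$.

These allow the geometric and Poisson priors on $J$, and the normal prior on the logarithms of successive gaps, used by Li and Ghosal (2018). The next condition concerns the truth.

**(A3)** For some $c>0$ there are integers $1\le J_n\le n^{1/2-c}$ and coefficient vectors $\theta_n$ in the model with $J=J_n$, such that $|\theta_n|^2\lesssim J_n$ and the corresponding $f_n$ satisfies

$$\|f_n-f_0\|\lesssim\epsilon_n:=(J_n\log n/n)^{1/2}.$$

Thus $n\epsilon_n^2\ge\log n$, and $\sqrt n\,\epsilon_n^2\to0$ at a polynomial rate. If (A3) holds for the fixed prior, it holds for the free prior.

Condition (A3) holds for $\beta_0\in C^\alpha$, $\alpha>1/2$, and B-splines of order at least $\alpha$, with $J_n\asymp(n/\log n)^{1/(2\alpha+1)}$. This follows from the usual $O(J^{-\alpha})$ approximation with bounded coefficients (Shen and Ghosal, 2015).

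Under (I), write $\theta_{0j}=\langle\beta_0,\psi_j\rangle$ and $\tau_j=\sqrt{\lambda_j}\theta_{0j}$. Then $\sum|\tau_jm_j|<\infty$ by the Cauchy–Schwarz inequality, and

$$f_0=\sum_{j\le J}\theta_{0j}Z_j+b_J+R_J,\qquad b_J=\sum_{j>J}\tau_jm_j,\qquad R_J=\sum_{j>J}\tau_j\xi_j.\tag{3.2}$$

If $\lambda_j$ is nonincreasing, then $\lambda_j\lesssim1/j$. In that case $\sum j^{2\alpha}\theta_{0j}^2<\infty$ gives $\|R_J\|\lesssim J^{-\alpha-1/2}$, so (A3) holds for the free prior for every $\alpha>0$.

## 4. Posterior Contraction and Local Normality

In this section we assume (A1)–(A3), with either design and either prior. Let $\ell_n$ be the log-likelihood, and $\dot\ell_n(\eta)[g]$ its derivative at $\eta$ in the direction $g$. Put $\mathcal F_J=\operatorname{span}(1,f_0,Z_1,\dots,Z_J)$.

**Lemma 1.** *For every $M_1\ge1$ there is $C$ such that, for every $R$, the following holds with probability tending to one. For all $J\le M_1n\epsilon_n^2$ and all $g,v\in\mathbb R^q\times\mathcal F_J$ with $\|v\|\le R\epsilon_n$,*

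$$\|g\|_n\le2\|g\|,\qquad\max_i|g(X_i)|+|W_n(g)|\le C\sqrt n\,\epsilon_n\|g\|,\tag{4.1}$$

$$\big|\dot\ell_n(\eta_0+v)[g]-\sqrt nW_n(g)+n\langle v,g\rangle_I\big|\le n\epsilon_n^2(\log n)^2\{\|g\|+\max_i|g(X_i)|\}.\tag{4.2}$$

*Proof.* The unit sphere of $\mathcal F_J$ has a $1/4$-net with at most $9^{J+2}$ points. A seminorm or bilinear form is bounded on the sphere by twice its maximum on the net. Over all $J$ considered, there are $\exp\{O(n\epsilon_n^2)\}$ pairs of net points.

If $|\omega(X,Y)|\le B$, then $\omega\zeta\zeta'$ is sub-exponential by (2.2). Bernstein's inequality and a union bound give, with probability tending to one,

$$|(\mathbb P_n-P)(\omega\zeta\zeta')|\lesssim B\epsilon_n\|\zeta\|\|\zeta'\|\qquad\text{for all }\zeta,\zeta'\in\mathcal F_J,\tag{4.3}$$

where $\mathbb P_n$ is the empirical measure. Taking $\omega=1$ proves the first part of (4.1). The bound on $\max_i|g(X_i)|$ follows from (2.2) and a union bound, since $\log n\le n\epsilon_n^2$.

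Jensen's inequality gives $E(e^{z\dot\ell_u}\mid X)\le e^{z^2/2}$, and hence

$$E\big(e^{zW_n(0,\zeta)}\mid X_1,\dots,X_n\big)\le e^{z^2\|\zeta\|_n^2/2}.\tag{4.4}$$

Another union bound, together with $\sup_{|d|\le1}|W_n(d,0)|=O_P(1)$, completes (4.1).

For (4.2), expand $\dot\ell_n(\eta_0+v)[g]$ about $\eta_0$. For large $C'$ we have $\max_i|f_0(X_i)|\le C'\sqrt{\log n}$ with probability tending to one. Apply (4.3) to the entries of the Hessian of $\ell$ multiplied by $1\{|f_0|\le C'\sqrt{\log n}\}$, so that $B\lesssim\log n$. By Hölder's inequality, the truncation changes the expectations by at most $n^{-1}\|\zeta\|\|\zeta'\|$. The linear term of the expansion is therefore

$$-n\langle v,g\rangle_I+O(n\epsilon_n^2\log n)\|g\|.$$

By (4.1), $\max_i|v(X_i)|\to0$. Hence (2.3) bounds the remainder by a multiple of $n(\log n)^{3/2}\|v\|_n^2\max_i|g(X_i)|$. This proves (4.2). ∎

We write $\Pi_n$ for the posterior. Limits of posterior probabilities are in probability.

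**Lemma 2.** *There is $M$ such that $\Pi_n(A_n)\to1$, where*

$$A_n=\{J\le Mn\epsilon_n^2,\ \|\eta-\eta_0\|\le M\epsilon_n,\ |\theta|\le M\sqrt n\,\epsilon_n\}.$$

*Moreover, nonrandom sets of prior probability at most $e^{-Mn\epsilon_n^2}$ have posterior probability tending to zero.*

*Proof.* Integrating (4.2) and using (4.1) gives, uniformly over the $v$ of Lemma 1,

$$\ell_n(\eta_0+v)-\ell_n(\eta_0)=\sqrt nW_n(v)-\tfrac n2\|v\|_I^2+o(n\epsilon_n^2).\tag{4.5}$$

The set $\{J=J_n,\ |\theta-\theta_n|\le n^{-K_0-1},\ |\delta-\delta_0|\le\epsilon_n\}$ has prior probability at least $\exp\{-O(n\epsilon_n^2)\}$, and $\|\eta-\eta_0\|\lesssim\epsilon_n$ on it. By (4.5), for some $C_1$ and with probability tending to one,

$$\int e^{\ell_n(\eta)-\ell_n(\eta_0)}d\Pi\ge e^{-C_1n\epsilon_n^2}.\tag{4.6}$$

The likelihood ratio has mean one. By Markov's inequality, sets of prior probability at most $e^{-(C_1+1)n\epsilon_n^2}$ are therefore negligible under the posterior. For large $M_1$ and $M_2$, this applies to $\{J>M_1n\epsilon_n^2\}$ by (A1), and to $\{J\le M_1n\epsilon_n^2,\ |\theta|>M_2\sqrt n\epsilon_n\}$ by the chi-squared tail bound.

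If $\|v\|=R\epsilon_n$, the right side of (4.5) is at most $\{CR-cR^2+o(1)\}n\epsilon_n^2$. This is below $-(C_1+1)n\epsilon_n^2$ for large $R$. By concavity, the same bound holds whenever $J\le M_1n\epsilon_n^2$ and $\|\eta-\eta_0\|\ge R\epsilon_n$. Now use (4.6). ∎

Let $\mathcal J_n$ be the nonrandom set of values of $J$ occurring in $A_n$. Under (I), $R_J$ is orthogonal to $\mathcal V_{J+}$, so

$$\|R_J\|\le M\epsilon_n\qquad\text{for }J\in\mathcal J_n.\tag{4.7}$$

We write $T_n\rightsquigarrow Q$ if the bounded Lipschitz distance between the posterior law of $T_n$ and $Q$ tends to zero in probability. The next lemma uses the change of variables of Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015).

**Lemma 3.** *Let $\mathcal J_n'\subset\mathcal J_n$ be nonrandom, with $\Pi_n(J\in\mathcal J_n')\to1$. For $J\in\mathcal J_n'$, let $g_J=(d_J,\zeta_J)$ not depend on the data, where $\zeta_J$ belongs to the $J$th model and has coefficient vector $\vartheta_J$. If $\|g_J\|_I\to\sigma$ and $\epsilon_n|\vartheta_J|\to0$ uniformly on $\mathcal J_n'$, then*

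$$T_n=\sqrt n\langle g_J,\eta-\eta_0\rangle_I-W_n(g_J)\rightsquigarrow N(0,\sigma^2).$$

*Proof.* Let $A_n'=\{J\in\mathcal J_n',\ \|\eta-\eta_0\|\le2M\epsilon_n,\ |\theta|\le2M\sqrt n\epsilon_n\}$, and fix $z\in\mathbb R$. By (2.2), $\max_{J,i}|g_J(X_i)|=O_P(\sqrt{\log n})$. Integrating (4.2) gives, uniformly on $A_n'$,

$$\ell_n(\eta-zg_J/\sqrt n)-\ell_n(\eta)=zT_n-z^2\sigma^2/2+o_P(1).$$

The same translation changes the log prior density by at most

$$o(1)+|z||\theta||\vartheta_J|/\sqrt n+z^2|\vartheta_J|^2/n=o(1).$$

It preserves Lebesgue measure within each model, and the image of $A_n'$ eventually contains $A_n\cap\{J\in\mathcal J_n'\}$. Hence $\int_{A_n'}e^{zT_n}d\Pi_n\to e^{z^2\sigma^2/2}$ in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $z$. The continuity theorem for Laplace transforms gives the result. ∎

## 5. Free First Cut-Point

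We first determine the least favorable direction. Part (a) rests on the property of Gaussian regressors used by Brillinger (1982) and Li and Duan (1989) to study misspecified links.

**Lemma 4.**

*(a) Under (G), $h_+=a+a'f_0$ for some $a,a'\in\mathbb R^q$.*

*(b) Under (I), $h_{J+}=a_J+\sum_{j\le J}x_{Jj}(m_j+\xi_j)$ and $h_+=a+\sum_jx_j(m_j+\xi_j)$, where $|x_{Jj}|,|x_j|\le C|\tau_j|$ and $a_J\to a$.*

*(c) Suppose that $\operatorname{Var}\langle\beta,X\rangle>0$, and let $a(r)$ be the vector $a$ for $\beta_0=r\beta$. Then $a(r)\ne0$ for all small $r>0$. Under (G), the zeros of $a(r)$ in $(0,\infty)$ are isolated.*

*Proof.* (a) Let $a+a'f_0$ be the weighted projection of $h$ on $\operatorname{span}(1,f_0)$. Every element of $\mathcal A$ is an element of this span plus a centered variable independent of $f_0$. Both parts are orthogonal to $w(h-a-a'f_0)$.

(b) Let $S$ be a set of indices and $R_S=\sum_{j\in S}\tau_j\xi_j$. Suppose that $\zeta'\in\mathcal A$ is centered and depends only on the scores in $S$, and that $\zeta\in\mathcal A^q$ depends only on the others. Then

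$$|E\{w(h-\zeta)\zeta'\}|\lesssim(1+\|\zeta\|)\,\|R_S\|\,\|\zeta'\|.\tag{5.1}$$

Indeed, the expectation vanishes if $w$ and $wh$ are evaluated at $f_0-R_S$. These functions have polynomially bounded derivatives by (2.3) and (2.4). So (5.1) follows from the mean value theorem, Hölder's inequality and (2.2).

The normal equation for $\xi_j$ reads

$$x_{Jj}E(w\xi_j^2)=E\big[w\{h-(h_{J+}-x_{Jj}\xi_j)\}\xi_j\big].$$

By (2.5) and (5.1) with $S=\{j\}$, we get $|x_{Jj}|\le C|\tau_j|$. The same argument applies to the coefficient $x_j$ of $\xi_j$ in $h_+$. Since $h_{J+}\to h_+$ in $L_2(P)$ and $\sum|\tau_jm_j|<\infty$, dominated convergence gives

$$a_J=Eh_{J+}-\sum_{j\le J}x_{Jj}m_j\ \to\ Eh_+-\sum_jx_jm_j=a.$$

(c) The constants in (2.5) and (5.1) are uniform in $0<r\le1$. As $h$ is bounded and smooth, $|h(u)-h(0)|\lesssim|u|$. The projection preserves constants, so $\|h_+-h(0)\|=O(r)$. Under (G), taking variances gives $a'=O(1)$. Under (I), part (b) gives $\sum|x_jm_j|=O(r)$. In both cases $a(r)=Eh_++O(r)\to h(0)$, which has positive entries.

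Under (G), $(a,a')$ solves nonsingular normal equations. Their coefficients have the form $EF(r\langle\beta,X\rangle)$ with $F$ polynomially bounded. A normal expectation is analytic in the mean and the positive variance, so $a(r)$ is real analytic on $(0,\infty)$. It is not identically zero, so its zeros are isolated. ∎

**Theorem 1.** *Assume (G) or (I), and (A1)–(A3). Under the free prior,*

$$\sqrt n(\delta-\hat\delta_+)\rightsquigarrow N(0,I_+^{-1}).$$

*If $\mu$ is outside the Cameron–Martin space, this centering and variance are also the efficient ones for the model in which $\gamma_1=0$ is known.*

*Proof.* For each $J\in\mathcal J_n$ we find $\bar h_J\in\mathcal V_{J+}^q$ with $\|\bar h_J-h_+\|\lesssim\epsilon_n$ and with coefficients of norm $O(\sqrt n\epsilon_n)$.

Under (G), choose any $f_J$ from the $J$th slice of $A_n$, and take $\bar h_J=a+a'f_J$. Under (I), take $\bar h_J=Eh_++\sum_{j\le J}x_j\xi_j$. Its error is $O(\|R_J\|)=O(\epsilon_n)$ by (4.7). Its intercept is bounded, and its coefficient of $Z_j$ is at most $C|\theta_{0j}|$ in norm.

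Fix $d\in\mathbb R^q$, and put $g=(d,d^Th_+)$ and $g_J=(d,d^T\bar h_J)$. Since $\sqrt n\epsilon_n^2\to0$, Lemma 3 applies with $\sigma^2=d^TI_+d$. On $A_n$,

$$\sqrt n\,|\langle g_J-g,\eta-\eta_0\rangle_I|\lesssim\sqrt n\epsilon_n^2\to0,$$

and

$$E\max_{J\in\mathcal J_n}W_n(g_J-g)^2\le\sum_{J\in\mathcal J_n}\|g_J-g\|_I^2\lesssim n\epsilon_n^4\to0.$$

Thus $g_J$ may be replaced by $g$ in $T_n$. By (2.6), this yields $\sqrt n\,d^TI_+(\delta-\hat\delta_+)\rightsquigarrow N(0,d^TI_+d)$, and the Cramér–Wold device gives the first assertion. In the second, $\mathcal A=\mathcal L$. ∎

In particular, equal-tailed credible intervals for each gap have asymptotically correct coverage.

**Remark 1.** Under (G), Lemma 4(a) shows that $I_+$ is the information available when $\beta_0$ is known up to a scalar multiple. If also $\mu=0$, the same argument shows that $h_\infty$ is a multiple of $f_0$. The proof of Theorem 1 then gives $\sqrt n(\delta-\hat\delta_\infty)\rightsquigarrow N(0,I_\infty^{-1})$ under the fixed prior. The failures below are caused by the mean curve.

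## 6. Fixed First Cut-Point

We now use the fixed prior. Suppose that (A3) holds and that $h_J$ has coefficients of norm $o(1/\epsilon_n)$, uniformly on a set $\mathcal J_n'$ as in Lemma 3. Apply that lemma with $d_J=I_J^{-1/2}d$ and $\zeta_J=d_J^Th_J$. By (2.6),

$$\sqrt n\,I_J^{1/2}\big(\delta-\hat\delta_J+I_J^{-1}B_J\big)\rightsquigarrow N(0,\mathrm{Id}),\qquad B_J=E\{w(h-h_J)f_0\}.\tag{6.1}$$

Let $P_J$ be the weighted projection on $\mathcal V_J$, and put $\rho_J=E\{w(1-P_J1)^2\}$. Write $h_{J+}$ as a constant $a_J$ plus an element of $\mathcal V_J^q$. Then $h_{J+}-h_J=a_J(1-P_J1)$. Since $E\{w(h-h_{J+})\}=0$, we get

$$E\{w(h-h_J)\}=\rho_Ja_J.\tag{6.2}$$

### 6.1 Gaussian Curves

The next proof combines local alternatives, as in the study of inference after model selection (Leeb and Pötscher, 2005), with a category argument in the spirit of Freedman (1965).

**Theorem 2.** *Assume (G), (A1) and (A2), and fix $\delta_0$. Suppose that $\mathcal C$ is injective and that $\mu\ne\mathcal C\chi$ for every $\chi$ in the linear span of $\bigcup_J\mathcal S_J$. Let $\mathbb B$ be a Banach space, continuously embedded in $L_2[0,1]$, that contains $\bigcup_J\mathcal S_J$ as a dense subset. Then for every $\beta_0$ in a dense $G_\delta$ subset of $\mathbb B$, there is a subsequence of sample sizes along which*

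$$\Pi_n(\sqrt n\,|\delta-\delta_0|\le N)\to0\qquad\text{for every }N.$$

*Proof.* Let $F_{n,N}(\beta)=E_\beta\Pi_n(\sqrt n|\delta-\delta_0|\le N)$. The law of $(X,Y)$ is continuous in $\beta$ for total variation, so

$$O_N=\bigcup_{n\ge N}\{\beta\in\mathbb B:F_{n,N}(\beta)<1/N\}$$

is open. Every point of $\bigcap_NO_N$ has the stated property. By Baire's theorem, it suffices to show that each $O_N$ is dense. By Lemma 4(c), it suffices to approximate a nonzero $\beta_0\in\mathcal S_{J_0}$ for which $a\ne0$. All quantities below are computed at this $\beta_0$, for which (A3) holds with $J_n=J_0$.

We first show that $J$ stays bounded. Fix an integer $k>3MJ_0$, and project the span of the first $k$ eigenfunctions of $\mathcal C$ on $\mathcal S_J$. For all $J$ beyond some $L$, this gives a $k$-dimensional space on which $\operatorname{Var}\langle\chi,X\rangle\ge c\|\chi\|_2^2$, with $c>0$ independent of $J$. By (3.1), the covariance matrix of $(Z_1,\dots,Z_J)$ has $k$ eigenvalues that are at least of order $J^{-2K_0}$.

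On the $J$th slice of $A_n$, the corresponding $k$ orthonormal coordinates of $\theta$ are thus confined to intervals of length $O(\epsilon_nJ^{K_0})$. As $J\lesssim\log n$ on $A_n$, we have $\Pi(A_n\cap\{J>L\})\le n^{-k/3}$ for large $n$. Lemma 2 gives $\Pi_n(J\le L)\to1$.

The posterior therefore concentrates on the finite set $\mathcal J'=\{J\le L:f_0\in\mathcal V_J\}$. On this set (6.1) holds with $B_J=0$. Also $a_J=a$ by Lemma 4(a), and $\rho_J>0$ because $\mathcal C$ is injective.

Next, there is $\chi\in\mathbb B$ such that $\langle\chi,\mu\rangle=1$ and $\langle\chi,\mathcal C\chi'\rangle=0$ for all $\chi'\in\sum_{J\le L}\mathcal S_J$. Otherwise $\langle\cdot,\mu\rangle$ would agree with one of the functionals $\langle\cdot,\mathcal C\chi'\rangle$ on $\mathbb B$. As $\mathbb B$ is dense in $L_2[0,1]$, this contradicts the hypothesis. The variable $\zeta=\langle\chi,X\rangle$ has mean one and is independent of $\mathcal V_J$ for $J\le L$.

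Let $\beta_n=\beta_0+x\chi/\sqrt n$ and $g=(0,x\zeta)$. By (2.3) and a Taylor expansion, the log-likelihood ratio of $\beta_n$ to $\beta_0$ is $W_n(g)-\|g\|_I^2/2+o_P(1)$. The two sequences of laws are contiguous, so (6.1) remains true under $\beta_n$. By Le Cam's third lemma, $\Delta_J$ is asymptotically normal under $\beta_n$ with variance $I_J$. By (2.6), independence and (6.2), its limiting mean is

$$-xE\{w(h-h_J)\zeta\}=-x\rho_Ja.$$

Under the joint law of the data and a posterior draw, $\sqrt n(\delta-\delta_0)+x\rho_JI_J^{-1}a$ is therefore tight, with limiting tail bounds that do not depend on $x$. Since $\min_{J\in\mathcal J'}|\rho_JI_J^{-1}a|>0$, a large $x$ gives $\limsup_nF_{n,N}(\beta_n)<1/N$. Hence $\beta_n\in O_N$ eventually, and $\beta_n\to\beta_0$ in $\mathbb B$. ∎

### 6.2 Curves with Independent Scores

Under (I) the bias can be computed for all large $n$. Put $\Lambda_J=1+\sum_{j\le J}m_j^2$.

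**Theorem 3.** *Assume (I) and (A1)–(A3). Suppose that infinitely many $\tau_j$ are nonzero, and that*

$$\epsilon_n^2=o\big(\min\{\lambda_j:\lambda_j>0,\ j\le J_n\log^2n\}\big).\tag{6.3}$$

*Then, with $D_J=\rho_Jb_JI_J^{-1}a_J$,*

$$\sqrt n(\delta-\hat\delta_\infty+D_J)\rightsquigarrow N(0,I_\infty^{-1}).\tag{6.4}$$

*Moreover, $\rho_J\asymp1/\Lambda_J$ and $I_J^{-1}a_J\to I_\infty^{-1}a$. If $a\neq0$, the posterior contracts at $\delta_0$ at the rate $n^{-1/2}$ if and only if $\sqrt n\,b_J/\Lambda_J$ is bounded in posterior probability.*

*Proof.* Give the coefficient zero to every $Z_j$ with $\lambda_j=0$. Since $\operatorname{Var}(\sum\vartheta_jZ_j)=\sum\lambda_j\vartheta_j^2$ and $\|h_J\|\lesssim1$, condition (6.3) gives the coefficient bound needed for (6.1).

Insert (3.2) into $B_J$. The first term lies in $\mathcal V_J$ and contributes nothing. The second is given by (6.2). To the third we apply (5.1) with $S=\{j>J\}$, and then (4.7). Uniformly on $\mathcal J_n$,

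$$B_J=\rho_Jb_Ja_J+O(\|R_J\|^2)=I_JD_J+o(n^{-1/2}).$$

By (2.5),

$$\rho_J\asymp\min_x\Big\{\Big(1-\sum_{j\le J}x_jm_j\Big)^2+\sum_{j\le J}x_j^2\Big\}=1/\Lambda_J.$$

By (4.7), $\min\mathcal J_n\to\infty$. We have $h_J\to h_\infty$, so $I_J\to I_\infty$, and $a_J\to a$ by Lemma 4. It remains to replace $\Delta_J$ by $\Delta_\infty$.

Put $v_J=E(w|h_J|^2)$. The projections are nested, so $v_J\uparrow v_\infty$ and $E(w|h_J-h_{J'}|^2)=|v_J-v_{J'}|$. Condition on covariates satisfying the first bound in (4.1). By (4.4), each coordinate of $\Delta_J$ has sub-Gaussian increments for the distance $C|v_J-v_{J'}|^{1/2}$. For fixed $N$, the indices $J\ge N$ have $\epsilon$-covering number $O(1+(v_\infty-v_N)/\epsilon^2)$. Dudley's entropy bound (Vershynin, 2018, Section 8.1) gives

$$E\Big(\max_{N\le J\le Mn\epsilon_n^2}|\Delta_J-\Delta_N|\ \Big|\ X_1,\dots,X_n\Big)\lesssim(v_\infty-v_N)^{1/2}.$$

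Also $E|\Delta_N-\Delta_\infty|^2=v_\infty-v_N$. Letting $n\to\infty$ and then $N\to\infty$ shows that $\max_{J\in\mathcal J_n}|\Delta_J-\Delta_\infty|\to0$ in probability. This proves (6.4). If $a\ne0$, then $|D_J|\asymp|b_J|/\Lambda_J$ for large $J$, and the last assertion follows. ∎

The numerator $b_J$ is the mean of the discarded part of the index. The denominator $\Lambda_J$ measures how well the retained part can imitate a constant. A smooth mean makes the numerator small, and a rough mean makes the denominator large. The bias matters in between.

**Theorem 4.** *Assume (I), (A1), (A2) and $a\ne0$. Let $\lambda_j\asymp j^{-2p}$ and, for large $j$, let $\theta_{0j}\asymp j^{-\alpha-1/2}$ and $m_j\asymp j^{-\kappa}$ be positive. Here $p>1/2$, $\alpha>0$ and $\kappa>1/2-p$. Put $s=\alpha+p$.*

*(a) If $\kappa\notin[0,1]$, then $\sqrt n(\delta-\hat\delta_\infty)\rightsquigarrow N(0,I_\infty^{-1})$.*

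*(b) If $\kappa\in[0,1]$, there are $0<c<C$ such that $\Pi_n(cr_n\le|\delta-\delta_0|\le Cr_n)\to1$, where*

$$r_n=\begin{cases}(\log n/n)^{(s+|\kappa-1/2|)/(2s+1)},&\kappa\ne1/2,\\[2pt](\log n/n)^{s/(2s+1)}/\log n,&\kappa=1/2.\end{cases}$$

*Here $\sqrt n\,r_n\to\infty$. For at least one cut-point, the coverage of every equal-tailed credible interval of fixed level less than one tends to zero.*

*Under the free prior, the conclusion of Theorem 1 holds for every $\kappa$.*

*Proof.* We have $\|R_J\|\asymp J^{-s}$ and, for large $J$, $b_J\asymp J^{1/2-s-\kappa}$. The order of $\Lambda_J$ is $J^{1-2\kappa}$, $\log J$ or $1$ according as $\kappa<1/2$, $\kappa=1/2$ or $\kappa>1/2$. In every case $b_J^2/\Lambda_J\lesssim J^{-2s}$.

Consider the element

$$\sum_{j\le J}(\tau_j+b_Jm_j/\Lambda_J)(m_j+\xi_j)\in\mathcal V_J.$$

Its squared distance from $f_0$ is $\|R_J\|^2+b_J^2/\Lambda_J\lesssim J^{-2s}$. Its coefficient vector has norm at most $\|\beta_0\|_2+CJ^{p-s}$. Thus (A3) holds for both priors, with

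$$J_n\asymp(n/\log n)^{1/(2s+1)},\qquad\epsilon_n\asymp J_n^{-s}.$$

This proves the last assertion. Condition (6.3) holds because $s>p$.

We next locate $J$. By (4.7), $J\gtrsim J_n$ on $\mathcal J_n$. On $A_n$, for some $c'>0$ and all $j\le J$,

$$|\theta_j-\theta_{0j}|\le M\epsilon_n/\sqrt{\lambda_j}\le n^{-c'}.$$

Hence $\Pi(A_n\mid J)\le n^{-c'J}$, and Lemma 2 gives $\Pi_n(J>MJ_n/c')\to0$. So $J\asymp J_n$ with posterior probability tending to one.

For such $J$ we have $|D_J|\asymp b_J/\Lambda_J\asymp r_n$, where $r_n$ is defined by the same formula for every $\kappa$. For $\kappa\ne1/2$,

$$\sqrt n\,r_n\asymp\sqrt{\log n}\,J_n^{1/2-|\kappa-1/2|},$$

and for $\kappa=1/2$ the right side is divided by $\log n$. This tends to zero for $\kappa\notin[0,1]$ and to infinity for $\kappa\in[0,1]$. Part (a) and the rate in (b) follow from (6.4).

In case (b), take a coordinate $k$ at which $I_\infty^{-1}a$ is nonzero. Since $\rho_Jb_J>0$, the posterior probability that $\delta_k-\delta_{0k}$ has the opposite sign to that coordinate tends to one. Both endpoints of the credible interval then lie on the same side of $\delta_{0k}$. ∎

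## 7. Applications

### 7.1 Squared Exponential Covariance and B-splines

Li and Ghosal (2018) simulate Gaussian curves with mean $\sin t$ and covariance $100\exp\{-100(t-t')^2\}$. The spectral density of this kernel is a positive Gaussian function, so $\mathcal C$ is injective. Each element of the Cameron–Martin space extends to an entire function that vanishes at infinity on the real line. Hence $\sin t$ is not in that space.

Take cubic B-splines and $\mathbb B=C^2[0,1]$. By Theorem 1, the free posterior is efficient at every $\beta_0\in C^2[0,1]$, even among procedures that know $\gamma_1=0$. By Theorem 2, the fixed posterior fails to contract at the rate $n^{-1/2}$ for a generic $\beta_0\in C^2[0,1]$.

### 7.2 Brownian Motion with a Trend

Let $X(t)=t^\kappa+B(t)$, where $B$ is Brownian motion and $0\le\kappa<1$. Let $\beta_0\equiv r>0$, so that the label depends on the area under the curve. The eigenbasis is $\psi_j(t)=\sqrt2\sin(\omega_jt)$, with $\omega_j=(j-1/2)\pi$ and $\lambda_j=\omega_j^{-2}$. We have $\theta_{0j}=\sqrt2r/\omega_j$, so $p=1$ and $\alpha=1/2$.

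For $\kappa=0$, $m_j=\sqrt2$. For $\kappa>0$, integration by parts gives

$$m_j=\sqrt2\,\kappa\,\omega_j^{-\kappa}\int_0^{\omega_j}x^{\kappa-1}\cos x\,dx\sim\sqrt2\,\Gamma(1+\kappa)\cos(\pi\kappa/2)\,\omega_j^{-\kappa}.$$

By Lemma 4(c), Theorem 4(b) applies except at isolated values of $r$. For $X(t)=\sqrt t+B(t)$, the fixed posterior lies at a distance of exact order $n^{-3/8}(\log n)^{-5/8}$ from the true cut-points. The free posterior attains the rate $n^{-1/2}$. Its variance is optimal in both models, since $\sum m_j^2=\infty$.

### 7.3 Bounded Curves

Theorem 2 of Li and Ghosal (2018) assumes that $\int|X|$ is bounded. It also assumes that $\beta_0$ has a uniform $O(J^{-\alpha})$ approximation with bounded coefficients, and that $\|\theta^T\psi\|_\infty\lesssim J^{K_0}|\theta|$. Their exponent for the cut-points cannot be improved under these assumptions.

**Theorem 5.** *Assume (A1) and (A2), and use the sine basis of Section 7.2. There is a uniformly bounded random curve $X$ with the following property. For every $\alpha>1/2$ there is $\beta_0\in C^\alpha$, satisfying the assumptions just listed, such that under the fixed prior*

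$$\Pi_n\big(|\delta-\delta_0|\le n^{-\alpha/(2\alpha+1)}(\log n)^{-\alpha-5}\big)\to0,$$

*whereas under the free prior $\sqrt n(\delta-\hat\delta_\infty)\rightsquigarrow N(0,I_\infty^{-1})$.*

*Proof.* Let the $\xi_j$ be independent random signs, and put

$$X=\sum_{l\ge1}l^{-2}(1+\xi_{2^l})\psi_{2^l},\qquad\beta_0=r\sum_{l\ge1}l^{-2}2^{-l\alpha}\psi_{2^l}.$$

By Lemma 4(c), we can choose $r>0$ so that $a\ne0$. The first series is uniformly bounded. The second converges in $C^\alpha$, since $\|\psi_j\|_{C^\alpha}\lesssim j^\alpha$, and its truncation at $J$ has uniform error $O(J^{-\alpha})$. Also $\|\theta^T\psi\|_\infty\le\sqrt{2J}\,|\theta|$.

Condition (A3) holds with $J_n\asymp(n/\log n)^{1/(2\alpha+1)}$, and (6.3) holds because $\lambda_{2^l}=l^{-4}$. Here $m_{2^l}=1$, so

$$b_J\gtrsim J^{-\alpha}\log^{-4}(2J),\qquad\Lambda_J\le1+\log_2J.$$

On $\mathcal J_n$ we have $J\lesssim n^{1/(2\alpha+1)}(\log n)^{2\alpha/(2\alpha+1)}$. Therefore

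$$|D_J|\gtrsim n^{-\alpha/(2\alpha+1)}(\log n)^{-5-2\alpha^2/(2\alpha+1)}.$$

This is of larger order than both $n^{-1/2}$ and the stated radius, so the first assertion follows from (6.4). The second follows from Theorem 1, since $\sum m_j^2=\infty$. ∎

## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88, 669–679.

Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* 40, 206–237.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Ann. Statist.* 34, 2159–2179.

Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* 152, 53–99.

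Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43, 2353–2383.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* 36, 454–456.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17, 1009–1052.

Li, X. and Ghosal, S. (2018). Bayesian classification of multiclass functional data. arXiv:1808.00662.

Müller, H.-G. and Stadtmüller, U. (2005). Generalized functional linear models. *Ann. Statist.* 33, 774–805.

Pratt, J. W. (1981). Concavity of the log likelihood. *J. Amer. Statist. Assoc.* 76, 103–106.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40, 1489–1523.

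Serra, P. (2026). A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.* 43, 1742–1773.

Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Statist.* 42, 1194–1213.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Walker, C. D. (2023). Parametrization, prior independence, and the semiparametric Bernstein–von Mises theorem for the partially linear model. arXiv:2306.03816.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2023). Semiparametric posterior corrections. arXiv:2306.06059.
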